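# LIMITS OF GENERAL MAJORANT CONDITIONS IN THE BALL CONVERGENCE OF NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Ren derived a convergence ball for Newton's method from a radial and a center majorant, replacing convexity by a monotonicity condition. We determine how much this generality can yield for a $C^1$ operator between real Banach spaces when the right-hand side of the equation varies. If their criterion certifies the radius $r$ at every point of a ball of radius $r$, then the classical Lipschitz theorem certifies $r/6$ at its center. The constant 6 is best possible in every space. In a separable space, the solutions covered by their criterion but not by the Lipschitz theorem form a countable union of sets of width zero, and any set of width zero can consist of such solutions. Without the monotonicity condition, the other hypotheses can hold at every point of $\ell_2$ while a quadratic error estimate holds at none. In finite dimensions, the sets on which this can happen are governed by their distance sets. In Euclidean $\mathbb R^n$, $n\ge2$, their Hausdorff dimension outside countably many hyperplanes is at most $n^2/(2n-1)$, and this bound cannot be lowered below $n/2$.

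2020 *Mathematics Subject Classification*: 65J15, 65H10, 47J25, 28A78.
*Key words and phrases*: Newton's method, radius of convergence, nonconvex majorants, width, pinned distance sets.

## 1. Introduction

Throughout, $X\neq\{0\}$ and $Y$ are real Banach spaces, $D\subseteq X$ is open, and $F:D\to Y$ is continuously Fréchet-differentiable. We write $U(a,r)$ for the open ball with center $a$ and radius $r$. Each point $a$ at which $F'(a)$ is invertible is a regular solution of the equation

$$F(x)=F(a). \tag{1.1}$$

Newton's method for (1.1) is

$$x_{k+1}=N_a(x_k),\qquad N_a(x)=x-F'(x)^{-1}(F(x)-F(a)). \tag{1.2}$$

If $F'(a)^{-1}F'$ has Lipschitz constant $L$, then (1.2) converges on the ball of radius $2/(3L)$ about $a$. This is the theorem of Rheinboldt [12] and of Traub and Woźniakowski [13]. Wang [14] and Ferreira [6] replaced the Lipschitz condition by a majorant condition along the rays from $a$, with a convex majorant for the derivative. Argyros [1] added a center-Lipschitz constant $L_0$ and obtained the radius $2/(2L_0+L)$, a gain of at most a factor 3.

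Argyros and Ren [2] combined a radial and a center majorant. They weakened convexity to a monotonicity condition, called (H4) below. Ferreira [7] proved convergence under a single radial majorant with neither convexity nor (H4).

The optimality statements in this literature, such as those of [6] and [7], fix a majorant and produce an operator for which (1.2) cycles on the boundary of the ball. They do not say how much a given operator can gain from a wider class of majorants. At a single solution the gain can be infinite, as $x+|x|^{3/2}$ shows at $0$. We study how often such a gain can occur as the right-hand side of (1.1) varies. We know of no earlier results on this question. Our answers are as follows.

(a) On a ball of solutions as large as the certified radius, the criterion of [2] improves the Lipschitz radius by at most a factor 6. This factor is sharp.

(b) The solutions covered by [2] but not by the Lipschitz theorem form a meagre set. In finite dimensions they lie on countably many hyperplanes. Conversely, on any set of width zero the criterion of [2] can hold with a worst one-step error of any prescribed order between 1 and 2.

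(c) Without (H4), the criterion can hold at every point of $\ell_2$ although a quadratic error estimate holds nowhere. In finite dimensions we characterize the measures that can charge the set of such points. This ties the problem to Falconer's distance problem [5].

Statements (a) and (b) compare the radii that the theorems certify. The actual basins of attraction may be larger.

## 2. Ball convergence at neighbouring solutions

Let $F'(a)$ be invertible and $U(a,r)\subseteq D$. Let $\omega,\omega_0$ be continuous nondecreasing functions on $[0,r)$ that vanish at $0$. Consider the following conditions.

**(H1)** $\|F'(a)^{-1}(F'(a+tu)-F'(a+su))\|\le\omega(t)-\omega(s)$ for $\|u\|=1$ and $0\le s\le t<r$.

**(H2)** $\|F'(a)^{-1}(F'(x)-F'(a))\|\le\omega_0(\|x-a\|)$ for $x\in U(a,r)$.

**(H3)** $\int_0^1(\omega(t)-\omega(\theta t))\,d\theta+\omega_0(t)<1$ for $0<t<r$.

**(H4)** $t\mapsto\omega(t)-\omega(\theta t)$ is nondecreasing for every $\theta\in[0,1]$.

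These are the conditions of [2, Theorem 2.1] with $\omega=f'-f'(0)$ and $\omega_0=f_0'-f_0'(0)$, under the most favourable normalization $f_0'(0)=-1$. We take (H3) in the form of inequality (2.6) of [2], which is the contraction estimate needed for convergence. The further requirement $\omega_0\le\omega$ of [2] is not used in our bounds and holds in all our examples.

We call $\omega$ a *radial majorant* at $a$ if (H1) holds. Define two radii, with $\sup\emptyset=0$:

- $r_G(a)$ is the supremum of the $r$ for which (H1)–(H4) hold with some $\omega,\omega_0$. The majorants may depend on $a$.
- $r_L(a)$ is the supremum of the $r$ for which $U(a,r)\subseteq D$ and $F'(a)^{-1}F'$ is Lipschitz on $U(a,r)$ with constant $2/(3r)$.

Thus $r_L(a)$ is the best radius obtainable from [12], [13]. Linear majorants show that $r_L\le r_G$.

The *width* of a nonempty set $K\subseteq X$ is

$$w(K)=\inf\{\operatorname{diam}\ell(K):\ell\in X^*,\ \|\ell\|=1\}.$$

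Hyperplanes are affine, and $v\otimes\ell$ denotes the operator $h\mapsto\ell(h)v$.

**THEOREM 2.1.** *Let $0<r<\infty$.*

(i) *If $r_G\ge r$ on $U(a,r)$, then $r_L(a)\ge r/6$. For every $X$ and every $c>1/6$ there is $F:X\to X$ with $r_G\ge r$ on $X$ and $r_L(0)<cr$.*

(ii) *If $r_G\ge r$ on a nonempty set $K$ with $\operatorname{diam}K\le r/4$, then $r_L\ge w(K)/6$ on $K$.*

(iii) *The set $\{a:r_G(a)>0=r_L(a)\}$ is meagre. If $X$ is separable, it is a countable union of sets of width zero. If $\dim X<\infty$, it is covered by countably many hyperplanes.*

(iv) *Let $w(K)=0$ and $0<p<1$. There are $F:X\to X$ and $c_1,c_2>0$ such that every $a\in K$ satisfies $r_G(a)=\infty$ and*

$$c_1t^{1+p}\le\sup_{\|x-a\|=t}\|N_a(x)-a\|\le c_2t^{1+p}\qquad(0<t\le1).$$

*In particular $r_L=0$ on $K$.*

The second theorem concerns the removal of (H4). For a $C^1$ map $G$, put

$$E_G(a,x)=G'(x)(x-a)-G(x)+G(a)=\int_0^1[G'(x)-G'(a+\theta(x-a))](x-a)\,d\theta. \tag{2.1}$$

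Then $N_a(x)-a=F'(x)^{-1}E_F(a,x)$. Call $a$ *slow* if $F'(a)$ is invertible and

$$\limsup_{x\to a}\frac{\|N_a(x)-a\|}{\|x-a\|^2}=\infty .$$

By (2.1), $a$ is not slow if $\|F'(x)-F'(a)\|=O(\|x-a\|)$. Hence a slow point has $r_L(a)=0$ and admits no convex radial majorant.

Let $S(F)$ be the set of slow points that have a radial majorant on some interval $[0,r)$. At these points (H2) and (H3) hold with $\omega_0=\omega$ and small $r$.

Suppose $\dim X<\infty$. We call a compact set $K\subset X$ *thin* if there is a continuous map $x\mapsto\ell_x$ from $K$ to the unit sphere of $X^*$ such that, for every $a\in K$, the set

$$\{\|x-a\|:x\in K,\ \ell_x(x-a)\ne0\}$$

has Lebesgue measure zero. Compact subsets of hyperplanes are thin. So are compact sets $K$ whose *pinned distance sets*

$$\Delta_a(K)=\{\|x-a\|:x\in K\},\qquad a\in K,$$

are all null.

**THEOREM 2.2.**

(i) *There is a $C^1$ diffeomorphism $F$ of $\ell_2$ such that every point of $\ell_2$ is slow and satisfies* (H1)–(H3) *with $r=1$.*

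(ii) *Let $\dim X<\infty$ and let $K\subset X$ be thin. There is a $C^1$ diffeomorphism $F$ of $X$ such that every point of $K$ is slow and satisfies* (H1)–(H3) *with $r=1$.*

(iii) *Let $\dim X<\infty$. For every $F$, the set $S(F)$ is analytic, hence universally measurable. If $\nu$ is a finite Borel measure with $\nu(S(F))>0$, then $S(F)$ contains a thin set of positive $\nu$-measure.*

So in finite dimensions a finite Borel measure charges some $S(F)$ if and only if it charges a thin set.

The proof of Theorem 2.1 rests on two lemmas.

**LEMMA 2.3.** *Condition* (H4) *holds if and only if*

$$\omega(t)=\int_0^t\lambda(\tau)\,\frac{d\tau}{\tau} \tag{2.2}$$

*for some nondecreasing $\lambda\ge0$. In that case*

$$\int_0^1(\omega(t)-\omega(\theta t))\,d\theta=\frac1t\int_0^t\lambda(\tau)\,d\tau. \tag{2.3}$$

*Proof.* Under (H4), the continuous function $s\mapsto\omega(e^s)$ is midpoint convex, hence convex. Its right derivative at $\log\tau$ serves as $\lambda(\tau)$. Conversely, (2.2) gives $\omega(t)-\omega(\theta t)=\int_\theta^1\lambda(st)\,ds/s$, which is nondecreasing in $t$. Formula (2.3) follows from Fubini's theorem. ∎

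The next estimate does not involve the majorants at all, because the center majorant cancels.

**LEMMA 2.4.** *Let $r_G(b)\ge r$ and $a\in U(b,r)$. Then $F'(a)$ is invertible, and for $\|u\|=1$ and $0<s\le t<r$,*

$$\|F'(a)^{-1}(F'(b+tu)-F'(b+su))\|\le\frac{r}{r-t}\log\frac ts. \tag{2.4}$$

*Proof.* Let $\max\{t,\|a-b\|\}<\rho<r$. Take majorants at $b$ that satisfy (H1)–(H4) with a radius larger than $\rho$. By (H3), (2.3) and the monotonicity of $\lambda$,

$$\lambda(t)\,\frac{\rho-t}{\rho}\le1-\omega_0(\rho).$$

Hence (H1) and (2.2) give

$$\|F'(b)^{-1}(F'(b+tu)-F'(b+su))\|\le(1-\omega_0(\rho))\,\frac{\rho}{\rho-t}\log\frac ts .$$

By (H2) and the Neumann series, $F'(a)$ is invertible and $\|F'(a)^{-1}F'(b)\|\le(1-\omega_0(\rho))^{-1}$. Multiply the two bounds and let $\rho\to r$. ∎

*Proof of Theorem 2.1.* In (i) and (ii) we write $\Gamma=F'(a)^{-1}F'$.

(i) Let $x,y\in U(a,r/2)$ with $0<h=\|y-x\|<r/2$. Put $u=(y-x)/h$ and $b=x-(r/2)u$. Then $b\in U(a,r)$, and (2.4) with $s=r/2$ and $t=r/2+h$ gives

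$$\|\Gamma(y)-\Gamma(x)\|\le\frac{4h}{r-2h}.$$

Subdividing segments, we see that $\Gamma$ has Lipschitz constant $4/r$ on $U(a,r/2)$. Therefore $r_L(a)\ge r/6$.

For sharpness, let $\phi_\varepsilon$ be the convex function with $\phi_\varepsilon(0)=0$ and $\phi_\varepsilon'(s)=\max\{-\varepsilon,\min\{s,\varepsilon\}\}$. Let $\|\ell\|=\|u\|=1$, $b\in X$ and $d=|\ell(b)|$. If $|\ell(b+\tau u)|\le\varepsilon$ with $\tau>0$, then $d-\varepsilon\le\tau|\ell(u)|\le d+\varepsilon$. Hence, for almost every $\tau>0$,

$$\tau\Big|\frac{d}{d\tau}\phi_\varepsilon'(\ell(b+\tau u))\Big|\le\min\{\tau,d+\varepsilon\}\,\mathbf 1_{\{\tau\ge d-\varepsilon\}}. \tag{2.5}$$

Fix a unit vector $v$ and numbers $A,\varepsilon>0$ with $A\varepsilon<1$. Set

$$F(x)=x+A\phi_\varepsilon(\ell(x))\,v. \tag{2.6}$$

Then $\|F'-I\|\le A\varepsilon$, so $\|F'(b)^{-1}\|\le\kappa:=(1-A\varepsilon)^{-1}$. At the point $b$, let $\lambda(\tau)$ be $\kappa A$ times the right side of (2.5). This function is nondecreasing. Define $\omega$ by (2.2) and put $\omega_0=\min\{\omega,2\kappa A\varepsilon\}$. Then (H1), (H2) and (H4) hold.

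For $t<r$, the left side of (H3) is at most

$$\frac1r\int_0^r\lambda+2\kappa A\varepsilon\le\kappa A\Big(\frac{(d+\varepsilon)(r-d+\varepsilon)_+}{r}+2\varepsilon\Big)\le\kappa A\Big(\frac{(r+2\varepsilon)^2}{4r}+2\varepsilon\Big).$$

If $A<4/r$ and $\varepsilon$ is small, this is less than 1 for every $b$. Thus $r_G\ge r$ on $X$.

On the other hand, $F'(0)=I$, and the least Lipschitz constant of $F'$ on any ball about $0$ is $A$. So $r_L(0)=2/(3A)$, which tends to $r/6$ as $A\to4/r$.

(ii) We may assume $w=w(K)>0$. Fix $a\in K$ and let $V=U(a,r/4)$. Since $V\subseteq U(b,r/2)$ for every $b\in K$, Lemma 2.4 gives

$$\|\Gamma(x)-\Gamma(b+\theta(x-b))\|\le2\log(1/\theta)\qquad(x\in V,\ b\in K,\ 0<\theta\le1).$$

Let $b,c\in K$ and $\tau>0$, and suppose that $x$ and $y=x+\tau(b-c)$ both lie in $V$. For $\theta=1/(1+\tau)$ we have

$$b+\theta(x-b)=c+\theta(y-c).$$

Comparing $\Gamma(x)$ and $\Gamma(y)$ with the value of $\Gamma$ at this point, we obtain

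$$\|\Gamma(x+\tau(b-c))-\Gamma(x)\|\le4\log(1+\tau)\le4\tau. \tag{2.7}$$

Now let $z=\sum_i\alpha_i(b_i-c_i)$ be a convex combination of points of $K-K$, and let $U(x,\tau r)\subseteq V$. Applying (2.7) to the successive increments $\tau\alpha_i(b_i-c_i)$ gives

$$\|\Gamma(x+\tau z)-\Gamma(x)\|\le4\tau .$$

By continuity, this extends to all $z$ in the closed convex hull of $K-K$.

Every unit functional has supremum at least $w$ on $K-K$. By the Hahn–Banach theorem, the hull therefore contains every $z$ with $\|z\|\le w$. So $\Gamma$ is locally Lipschitz with constant $4/w$ on the convex set $V$, and hence Lipschitz there with that constant. Since $w\le r/4$, we get $r_L(a)\ge w/6$.

(iii) Let $B_k=\{a:r_G(a)\ge1/k,\ r_L(a)=0\}$. By (ii), every nonempty subset of $B_k$ of diameter at most $1/(4k)$ has width zero. A set that is dense in some ball has positive width, so $B_k$ is nowhere dense. If $X$ is separable, $B_k$ is a countable union of subsets of diameter at most $1/(4k)$. If $\dim X<\infty$, the infimum defining the width of a bounded set is attained, so each of these subsets lies in a hyperplane.

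(iv) After a translation we may assume $0\in K$. Put $\varepsilon_j=2^{-j}$ for $j\ge0$, and choose unit functionals $\ell_j$ with $|\ell_j|\le\varepsilon_j$ on $K$. With a unit vector $v$, define

$$g(x)=\sum_{j\ge0}\varepsilon_j^{p-1}\phi_{2\varepsilon_j}(\ell_j(x)),\qquad \eta=\Big(16\sum_{j\ge0}\varepsilon_j^p\Big)^{-1},\qquad F(x)=x+\eta g(x)v .$$

The terms of $g$ vanish at $0$ and the differentiated series converges uniformly. So $F$ is $C^1$, and $\|F'-I\|\le1/8$.

By (2.5), conditions (H1) and (H4) hold at every $a\in K$, with $\omega$ given by (2.2) and

$$\lambda(\tau)=2\eta\sum_{j\ge0}\varepsilon_j^{p-1}\min\{\tau,3\varepsilon_j\}.$$

Here $\lambda\le3/8$, and splitting the sum at $\varepsilon_j=\tau$ gives $\lambda(\tau)\le C\tau^p$. Condition (H2) holds with $\omega_0=\min\{\omega,1/2\}$, so (H3) holds for all $t$. Thus $r_G(a)=\infty$. The upper bound for $\|N_a(x)-a\|$ follows from (2.1), (H1) and (2.3).

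For the lower bound, choose $j$ with $\varepsilon_j/2<t\le\varepsilon_j$ and a unit vector $u$ with $\ell_j(u)\ge1/2$. Every term of $g$ is convex, so it contributes a nonnegative amount to $E_g(a,a+tu)$. Both $\ell_j(a)$ and $\ell_j(a+tu)$ lie in $[-2\varepsilon_j,2\varepsilon_j]$, where $\phi_{2\varepsilon_j}(s)=s^2/2$. Therefore

$$E_g(a,a+tu)\ge\varepsilon_j^{p-1}t^2/8\ge t^{1+p}/16 .$$

Since $E_F=\eta E_g\,v$ and $\|F'\|\le9/8$, the lower bound follows. ∎

Theorem 2.2 needs two further lemmas. The first uses the classical device of superposing oscillations with rapidly increasing frequencies.

**LEMMA 2.5.** *For $i\ge1$, let $A_i>0$, let $\|\ell_i\|=\|v_i\|=\ell_i(v_i)=1$, and let $\psi_i:X\to[0,1]$ be a $C^3$ function with bounded derivatives up to order three. Let $K\subseteq X$ and $M\ge0$. Suppose that for every $a\in K$:*

(a) $\sup_iA_i\psi_i(a)=\infty$;

(b) *there is a measurable $m_a\ge0$ with $\int_0^1m_a\le M$ such that*

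$$\Big\|\sum_{i\le N}\xi_iA_i\psi_i(a+tu)\,\ell_i(u)\,v_i\otimes\ell_i\Big\|\le m_a(t)$$

*whenever $N\ge1$, $|\xi_i|\le1$, $\|u\|=1$ and $0<t<1$.*

*Then there is a $C^1$ diffeomorphism $F$ of $X$ such that every $a\in K$ is slow and satisfies* (H1)–(H3) *with $r=1$.*

*Proof.* Let $\delta_0=1$. We choose numbers $0<\delta_i\le\delta_{i-1}/2$ successively and put

$$G_i(x)=A_i\delta_i^2\,\psi_i(x)\sin(\ell_i(x)/\delta_i)\,v_i,\qquad P_i=\sum_{k<i}G_k .$$

For $a\in X$, $\sigma\in\{\pi,2\pi,4\pi\}$ and a $C^1$ map $G$, write

$$Q_i(G,\sigma)=(\sigma\delta_i)^{-2}E_G(a,a+\sigma\delta_iv_i).$$

Differentiation and Taylor's formula give

$$\begin{aligned}
G_i(x)&=O(\delta_i),\qquad G_i'(x)=O(\delta_i),\\
G_i''(x)u&=-A_i\psi_i(x)\sin(\ell_i(x)/\delta_i)\,\ell_i(u)\,v_i\otimes\ell_i+O(\delta_i),\\
Q_i(P_i,\sigma)&=\tfrac12P_i''(a)[v_i,v_i]+O(\delta_i),\\
Q_i(G_i,\sigma)&=A_i\psi_i(a)\,q(\sigma,\ell_i(a)/\delta_i)\,v_i+O(\delta_i),
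\end{aligned} \tag{2.8}$$

where

$$q(\sigma,\varphi)=\sigma^{-2}\big(\sigma\cos(\varphi+\sigma)-\sin(\varphi+\sigma)+\sin\varphi\big).$$

The implied constants may depend on $i$ and on $\delta_1,\dots,\delta_{i-1}$. They do not depend on $\delta_i$, $x$, $a$ or the unit vector $u$.

Choose $\delta_i$ so small that every $O(\delta_i)$ term in (2.8) has norm at most $2^{-i}\delta_{i-1}$. Then $G=\sum_iG_i$ is $C^1$ and $\|G'\|\le1$. Put

$$F=I+\alpha G,\qquad\alpha=\frac1{5(1+M)} .$$

Since $\|F'-I\|\le1/5$, the map $F$ is a diffeomorphism of $X$ and $\|F'(a)^{-1}\|\le2$.

Let $a\in K$. By (b) and (2.8), $\|P_N''(a+tu)u\|\le1+m_a(t)$ for all $N$. Integrating in $t$ and letting $N\to\infty$, we obtain (H1) and (H2) with

$$\omega(t)=\omega_0(t)=2\alpha\int_0^t(1+m_a)\le\frac25 .$$

Condition (H3) follows for $r=1$.

It remains to show that $a$ is slow. The three values of $q(\cdot,\varphi)$ are

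$$\frac{2\sin\varphi-\pi\cos\varphi}{\pi^2},\qquad\frac{\cos\varphi}{2\pi},\qquad\frac{\cos\varphi}{4\pi}.$$

They are never all equal. By continuity and periodicity, two of them always differ by at least an absolute constant $c>0$.

The tail $T_i=\sum_{k>i}G_k$ satisfies $\|T_i'\|\le\delta_i$, so $\|Q_i(T_i,\sigma)\|\le2/\pi$. The main term of $Q_i(P_i,\sigma)$ does not depend on $\sigma$. Hence, for suitable $\sigma$ and $\sigma'$,

$$\|Q_i(G,\sigma)-Q_i(G,\sigma')\|\ge cA_i\psi_i(a)-6 .$$

By (a), the ratio $\|E_G(a,x)\|/\|x-a\|^2$ is unbounded as $x\to a$. Since $E_F=\alpha E_G$, the point $a$ is slow. ∎

Say that a point $a\in X$ *controls* $x\in D$ if there is an integer $m\ge1$ such that $U(x,1/m)\subseteq D$, $\|x-a\|\ge1/m$, and

$$\|F'(y)-F'(z)\|\le m\max\{\|y-x\|,\|z-x\|\} \tag{2.9}$$

for all $y,z\in U(x,1/m)$ with $z-a=\theta(y-a)$ for some $\theta>0$. For fixed $m$ the set of such pairs $(x,a)$ is closed, as one sees by fixing $y$ and $\theta$ and passing to the limit. So in finite dimensions the relation "$a$ controls $x$" is $\sigma$-compact.

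**LEMMA 2.6.** *Let $\dim X=n<\infty$.*

(a) *If $a$ has a radial majorant on $[0,r)$, there is a null set $Z_a\subset\mathbb R$ such that $a$ controls every $x\in U(a,r)$ with $\|x-a\|\notin Z_a$.*

(b) *If $x$ is slow, all points that control $x$ lie in one hyperplane through $x$.*

*Proof.* (a) Let $Z_a$ consist of $0$ and the points at which the monotone function $\omega$ has no finite derivative. If $t=\|x-a\|\notin Z_a$, then $|\omega(s)-\omega(t)|\le C|s-t|$ for $s$ near $t$. For $y,z$ near $x$ on a common ray from $a$, condition (H1) gives

$$\|F'(y)-F'(z)\|\le C\|F'(a)\|\,(\|y-x\|+\|z-x\|).$$

This implies (2.9) for large $m$.

(b) Suppose not. Then some points $a_1,\dots,a_n$ control $x$, and the vectors $a_i-x$ form a basis. For $y$ near $x$, write $y-x=\sum_i\alpha_i(a_i-x)$ with $\alpha_i=O(\|y-x\|)$. For $0\le k\le n$ put

$$s_k=1-\sum_{i>k}\alpha_i,\qquad y_k=x+\frac1{s_k}\sum_{i\le k}\alpha_i(a_i-x).$$

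Then $s_k>0$, $y_0=x$, $y_n=y$ and $\|y_k-x\|=O(\|y-x\|)$. Moreover

$$s_k(y_k-a_k)=s_{k-1}(y_{k-1}-a_k),$$

so $y_{k-1}$ and $y_k$ lie on a common ray from $a_k$. Summing (2.9) over $k$ gives $\|F'(y)-F'(x)\|=O(\|y-x\|)$. Hence $x$ is not slow, a contradiction. ∎

*Proof of Theorem 2.2.* Put $\eta_j=2^{-j}$ for $j\ge1$. In both (i) and (ii) we apply Lemma 2.5 with

$$m_a(t)=C\sum_{j\ge1}j\Big(\min\{1,3\eta_j/t\}+\mathbf 1_{W_j(a)}(t)\Big), \tag{2.10}$$

where $W_j(a)\subset\mathbb R$ has measure at most $16\eta_j$. Since $\int_0^1\min\{1,3\eta_j/t\}\,dt\le2\sqrt{3\eta_j}$, the integrals $\int_0^1m_a$ are bounded uniformly in $a$.

(i) Let $(e_i)$ be the standard basis of $\ell_2$, and write $a_i,u_i$ for the coordinates of $a,u$. Choose pairs $(c_i,j_i)\in\ell_2\times\mathbb N$ such that

- $c_i\in\operatorname{span}\{e_k:k<i\}$ for every $i$;
- $\{c_i:j_i=j\}$ is dense in $\ell_2$ for every $j$.

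To do so, list all pairs $(c,j)$ with $c$ rational and finitely supported, inserting copies of $(0,1)$ where needed.

Put $\varepsilon_j=8^{-j}$, $A_i=j_i$, $v_i=e_i$ and $\ell_i=\langle\cdot,e_i\rangle$. Let $\psi_i$ be a smooth function of $\|x-c_i\|^2$ with values in $[0,1]$, equal to 1 on $U(c_i,\varepsilon_{j_i})$ and to 0 outside $U(c_i,2\varepsilon_{j_i})$. By density, hypothesis (a) of Lemma 2.5 holds at every $a\in\ell_2$.

Fix $a$ and $j$, and let

$$\Lambda_j=\{i:\ j_i=j,\ \|a-c_i\|<2,\ |a_i|\ge\eta_j\}.$$

If $\Lambda_j$ is nonempty and $i_0$ is its least element, then

$$\eta_j^2\,\#\Lambda_j\le\sum_{i\ge i_0}a_i^2\le\|a-c_{i_0}\|^2<4 .$$

Let $W_j(a)$ be the $2\varepsilon_j$-neighbourhood of $\{\|a-c_i\|:i\in\Lambda_j\}$. Its measure is at most $16\varepsilon_j/\eta_j^2=16\eta_j$.

Suppose that $j_i=j$, $0<t<1$, $\|u\|=1$ and $\psi_i(a+tu)\ne0$. Then

$$\big|t-\|a-c_i\|\big|<2\varepsilon_j,\qquad |a_i+tu_i|<2\varepsilon_j .$$

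If $i\in\Lambda_j$, then $t\in W_j(a)$. Otherwise $|a_i|<\eta_j$, and so $|u_i|\le3\eta_j/t$.

The operator in hypothesis (b) is diagonal, so its norm is at most $\sup_iA_i\psi_i(a+tu)|u_i|$. Thus (b) holds with (2.10) and $C=1$.

(ii) Let $n=\dim X$. For $a\in K$, the set

$$R_j(a)=\{\|x-a\|:x\in K,\ |\ell_x(x-a)|\ge\eta_j\}$$

is compact and null. We claim that there is $\varepsilon_j\in(0,\eta_j)$ such that, for all $a\in K$, the $2\varepsilon_j$-neighbourhood $W_j(a)$ of $R_j(a)$ has measure at most $\eta_j$.

Otherwise there are points $a^{(k)}\to a$ in $K$ and numbers $\rho_k\to0$ such that the $\rho_k$-neighbourhood of $R_j(a^{(k)})$ has measure greater than $\eta_j$. By the compactness of $K$ and the continuity of $x\mapsto\ell_x$, these neighbourhoods eventually lie in any given open set containing $R_j(a)$. Such an open set can have arbitrarily small measure, which proves the claim.

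For each $j$, take a maximal $\varepsilon_j$-separated subset of $K$. For each of its points $c$, introduce one index $i$ with the following data: $A_i=j$, $\ell_i=\ell_c$, a unit vector $v_i$ with $\ell_c(v_i)=1$, and a smooth $\psi_i:X\to[0,1]$ equal to 1 on $U(c,\varepsilon_j)$ and to 0 outside $U(c,2\varepsilon_j)$. The balls $U(c,\varepsilon_j)$ cover $K$ for every $j$, so (a) holds.

By comparison of volumes, a point lies in at most $5^n$ of the balls $U(c,2\varepsilon_j)$ for a given $j$. Let $a\in K$ and $a+tu\in U(c,2\varepsilon_j)$. If $|\ell_c(c-a)|\ge\eta_j$, then $t\in W_j(a)$. Otherwise $t|\ell_c(u)|\le3\eta_j$. Thus (b) holds with (2.10) and $C=5^n$.

(iii) Let $D_0$ be the open set on which $F'$ is invertible. Let $S_k$ be the set of slow points that have a radial majorant on $[0,1/k)$.

The slow points form a $G_\delta$ set. The pairs $(a,\omega)$ for which $\omega$ is a radial majorant at $a$ on $[0,1/k)$ form a closed subset of the Polish space $D_0\times C[0,1/k)$, where the second factor carries locally uniform convergence. So $S_k$ and $S(F)=\bigcup_kS_k$ are analytic, and hence universally measurable [9, Theorem 21.10].

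If $\nu(S(F))>0$, there are $k$ and a compact set $K_0\subseteq S_k$ with $\operatorname{diam}K_0<1/k$ and $\nu(K_0)>0$. Consider the pairs $(x,\ell)$ with $x\in K_0$ and $\|\ell\|=1$ such that $\ell(a-x)=0$ for every $a$ that controls $x$. They form a Borel set, because its complement is a projection of a $\sigma$-compact set. By Lemma 2.6(b), every $x\in K_0$ occurs in such a pair.

The Jankov–von Neumann theorem [9, Theorem 18.1] provides a $\nu$-measurable selection $x\mapsto\ell_x$. By Lusin's theorem, it is continuous on a compact set $K\subseteq K_0$ with $\nu(K)>0$.

If $a,x\in K$ and $\ell_x(x-a)\ne0$, then $a$ does not control $x$. So $\|x-a\|\in Z_a$ by Lemma 2.6(a). Therefore $K$ is thin. ∎

To bound the size of $S(F)$ we use Liu's theorem [10, Theorem 1.4 and Remark 1.6], with the spherical decay exponent $\beta(s)=(n-1)s/n$ of Du and Zhang [4]. It gives the following statement for Euclidean $\mathbb R^n$, $n\ge2$, and $d_n=n^2/(2n-1)$. *If $C$ is compact and $\dim_HC>d_n$, then*

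$$\dim_H\{a\in\mathbb R^n:\Delta_a(C)\text{ is null}\}\le d_n. \tag{2.11}$$

**PROPOSITION 2.7.** *Let $X=\mathbb R^n$. For every norm, $S(F)$ has Lebesgue measure zero. If the norm is Euclidean and $n\ge2$, then $S(F)$ is contained in the union of countably many hyperplanes and a set of Hausdorff dimension at most $d_n$.*

*Proof.* It suffices to treat the intersection $B$ of $S_k$ with a ball of diameter less than $1/k$.

If $B$ had positive measure, it would contain $n+1$ affinely independent points. By Lemma 2.6(a) and polar coordinates, all of them would control almost every $x\in B$. This contradicts Lemma 2.6(b).

Now let the norm be Euclidean. Call a set *small* if it has a covering of the stated kind. Countable unions of small sets are small.

Suppose that $B$ is not small. Let $P$ be the set of points none of whose neighbourhoods meets $B$ in a small set. By the Lindelöf property $B\setminus P$ is small, so $P$ lies in no hyperplane. Choose $n+1$ affinely independent points of $P$, and open balls $U_0,\dots,U_n$ about them so small that no hyperplane meets all of them.

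Let $B_i$ be the set of $x\in B$ that are controlled by no point of $U_i$. It is analytic, being $B$ minus a $\sigma$-compact set. By Lemma 2.6(b), $B=\bigcup_iB_i$, so $\dim_HB_i>d_n$ for some $i$.

By a theorem of Davies [3], the dimension of an analytic set is the supremum of the dimensions of its compact subsets. Hence $B_i$ contains a compact set $C$ with $\dim_HC>d_n$. By Lemma 2.6(a), $\Delta_a(C)\subseteq Z_a$ for every $a\in B\cap U_i$. So (2.11) gives $\dim_H(B\cap U_i)\le d_n$. This is impossible, because the center of $U_i$ belongs to $P$. ∎

**REMARK 2.8.** If $\omega$ is required to be convex and $\omega_0$ is left free, the sharp constant in Theorem 2.1(i) is 3. So passing from convexity to (H4) exactly doubles the largest possible gain.

To see this, let $x,y\in U(a,r)$ with $h=\|y-x\|>0$ small, and let $\max\{h,\|x-a\|\}<\rho<r$. Use the majorants at $x$. Convexity gives $\lambda(\tau)\ge\tau\omega(h)/h$ for $\tau\ge h$. By (H3) and (2.3),

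$$\frac{\omega(h)}h\cdot\frac{\rho^2-h^2}{2\rho}\le1-\omega_0(\rho).$$

The cancellation used in Lemma 2.4 now yields

$$\|F'(a)^{-1}(F'(y)-F'(x))\|\le\frac{2rh}{r^2-h^2}.$$

Subdivision gives the Lipschitz constant $2/r$, so $r_L(a)\ge r/3$. For sharpness, use (2.6) with $A$ slightly below $2/r$, small $\varepsilon$, $\omega(t)=\kappa At$ and $\omega_0=\min\{\omega,2\kappa A\varepsilon\}$.

## 3. Applications

**EXAMPLE 3.1.** The bound in Theorem 2.1(ii) has the right order for every set $K$ with $0<w=w(K)<\infty$. After a translation, there is a unit functional $\ell$ with $|\ell|<w$ on $K$. Take (2.6) with $\varepsilon=w$ and $A=1/(6w)$.

At a point $a\in K$, the majorants constructed for (2.6) satisfy $\lambda\le2\kappa A\varepsilon=2/5$ and $\omega_0\le2/5$. Hence $r_G(a)=\infty$. For $x$ near $a$,

$$\|F'(a)^{-1}(F'(x)-F'(a))\|\ge\frac{A\,|\ell(x-a)|}{1+A\varepsilon}=\frac{|\ell(x-a)|}{7w}.$$

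Therefore $r_L\le14w/3$ on $K$.

The next two examples use sets defined by binary digits. Let $J\subset\mathbb N$, and suppose that its complement has lower density $\delta>0$. Put

$$C_J=\Big\{\sum_{k\notin J}\xi_k2^{-k}:\xi_k\in\{0,1\}\Big\},\qquad K_J=C_J^{\,n}.$$

Independent fair digits define a nonatomic probability measure on $C_J$. Its $n$-fold product $\nu$ vanishes on hyperplanes by Fubini's theorem. It also satisfies $\nu(U(x,t))\le C_st^s$ for every $0<s<n\delta$. Consequently, $K_J$ has Hausdorff dimension at least $n\delta$ even after any countable family of hyperplanes is removed.

**EXAMPLE 3.2.** Let $\mathbb R^n$, $n\ge2$, carry the Euclidean norm. We use a version of Falconer's lattice example [5]. Let $k_j=(j+2)!$, and let $J$ consist of the integers in the intervals $(k_j,2k_j+j]$, $j\ge1$. Then $\delta=1/2$.

Each element of $C_J-C_J$ lies within $2^{-2k_j-j}$ of $2^{-k_j}\mathbb Z\cap[-1,1]$. Hence each squared distance in $K_J$ lies within $2n\,2^{-2k_j-j}$ of $4^{-k_j}\mathbb Z\cap[0,n]$. The set of squared distances thus has measure $O(2^{-j})$ for every $j$. So the distance set is null and $K_J$ is thin.

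By Theorem 2.2(ii), $K_J\subseteq S(F)$ for some $F$. Therefore $d_n$ in Proposition 2.7 cannot be replaced by a number below $n/2$. For this operator (H1)–(H3) hold throughout $K_J$, while Theorem 2.1(iii) shows that $r_G=0$ at $\nu$-almost every point.

**EXAMPLE 3.3.** Let $\mathbb R^n$ carry the maximum norm. For this norm, sets of full dimension with null distance set are known to exist (see [8, §1.1]). One is obtained from $J=\{j^2,j^2+1:j\ge2\}$, for which $\delta=1$.

A block of $m$ consecutive free digits produces fewer than $2^{m+1}$ differences, and it is followed by two zero digits. Truncating at position $N=j^2+1$, we cover $C_J-C_J$ by at most $2^{N-j+1}$ intervals of length $2^{1-N}$. So $C_J-C_J$ is null. It contains every distance in $K_J$, and therefore $K_J$ is thin.

Thus $S(F)$ can have Hausdorff dimension $n$ in the maximum norm. In the Euclidean norm with $n\ge3$, its largest possible dimension is exactly $n-1$. The upper bound follows from Proposition 2.7, since $d_n<n-1$. It is attained by applying Theorem 2.1(iv) to a hyperplane.

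**REMARK 3.4.** We do not close the gap between $n/2$ and

$$d_n=\frac n2+\frac14+\frac1{8n-4}.$$

Any improvement of the threshold in (2.11) carries over to Proposition 2.7 with the same proof.

Conversely, the bound $n/2$ in Proposition 2.7 for all $n\ge2$ would imply the pinned Falconer conjecture. Indeed, let $K$ be compact with $\Delta_a(K)$ null for all $a\in K$. Then $K$ is thin, so it lies in some $S(F)$. Its hyperplane sections have the same property in dimension $n-1$, and in the plane they have dimension at most 1. Induction on $n$ would then give $\dim_HK\le n/2$. A proof of the unpinned conjecture has been announced in [11], but as far as we know the pinned conjecture is open.
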